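# Occupation-Time-Adapted Walks with Positive Definite Interactions Converge to the True Self-Repelling Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbations adapted to occupation time were proposed for escaping saddle points because self-repelling walks are expected to spread like $t^{2/3}$. We prove this for a general class of nearest-neighbor walks on $\mathbb Z$, started from zero local time. The log-odds of a step are given by the gradient of the edge local time, convolved with an even, finitely supported, strictly positive definite kernel of arbitrary range and strength. Every such walk is recurrent, satisfies $\mathbb EZ_t^2\sim Ct^{4/3}$, and converges after rescaling to the true self-repelling motion. This establishes, at every interaction range, the universality suggested by Erschler, Tóth and Werner. It covers the occupation-time rule with exponential weights and any window width $h\notin\{2,3,\dots\}$. Kernels that are only semidefinite, including that of the vertex-repelling walk ($h=2$), are not covered.

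## 1. Introduction

Near a saddle point or on a plateau, gradient descent relies on added noise to move (Jin et al., 2017). On a flat region, independent noise needs order $N^2$ steps to travel a distance $N$. Guo et al. (2020) proposed steering the noise away from the side where the iterate has spent more time. Their motivation is a prediction from physics: a self-repelling walk on $\mathbb Z$ should be recurrent, with $\mathbb EZ_t^2$ of order $t^{4/3}$ (Amit et al., 1983; Peliti & Pietronero, 1987).

Their experiments measure occupation times in a window of width $h$. Here is a lattice version of that rule, with exponential weights and unlimited memory. Interpolate the walk linearly, and let $L_t(h)$ and $R_t(h)$ be the times spent so far in $[Z_t-h,Z_t]$ and $[Z_t,Z_t+h]$. The next step is $\pm1$, and

$$\mathbb P(Z_{t+1}=Z_t-1\mid\mathcal F_t)=\frac{w(R_t(h))}{w(L_t(h))+w(R_t(h))},\qquad w(n)=e^{\beta n},\quad\beta>0.\tag{1}$$

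More generally, let $\ell_t(x)$ count the crossings of the edge $\{x,x+1\}$ up to time $t$. Let $\alpha:\mathbb Z\to\mathbb R$ be even and supported in $[-r,r]$, with $r\ge1$. We study the walk with $Z_0=0$ and

$$\mathbb P(Z_{t+1}=Z_t\pm1\mid\mathcal F_t)=\frac{e^{\mp\Delta_t}}{2\cosh\Delta_t},\qquad 2\Delta_t=\sum_j\alpha(j)\big(\ell_t(Z_t+j)-\ell_t(Z_t+j-1)\big).\tag{2}$$

Rule (1) is the case $\alpha(j)=\beta(h-|j|)_+$. Our only further assumption is

$$\hat\alpha(\theta):=\sum_j\alpha(j)\cos j\theta>0\quad\text{for all }\theta.\tag{PD}$$

**Solvable walks:** For the edge-repelling walk ($h=1$), the local time profile is a Markov chain in space. Tóth (1995) used this to find the exponent $2/3$, and Tóth & Vető (2011) treated a continuous-time analogue. Tóth & Werner (1998) constructed the true self-repelling motion (TSRM), and Kosygina & Peterson (2025) proved convergence to it. Kosygina et al. (2026) derive functional limits from joint Ray–Knight theorems. Their applications, like those of Yu (2026), are to walks with this spatial Markov property.

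**Walks that are not solvable:** The Markov property is lost as soon as the walk sees beyond the two adjacent edges. Erschler et al. (2012) introduced the class (2) and found a stationary Gibbs measure under (PD). They conjectured the TSRM limit for $r=1$, and pointed to positive definiteness as the relevant criterion at longer range. For related continuous models started in equilibrium, Tarrès et al. (2012) bounded the mean square displacement between $t^{5/4}$ and $t^{3/2}$, in the sense of Laplace transforms.

**Our idea.** We recover the Markov property approximately, by entropy dissipation in the spirit of Holley (1971) and Guo, Papanicolaou & Varadhan (1988). Condition on the whole profile to the left of an edge, and measure the relative entropy of the next few gradients. Every rightward crossing of an edge is matched by a leftward one. This balance lets us bound the entropy by the dissipation nearby. Conversely, the dissipation in a box is bounded by the entropy on its boundary. Alternating the two bounds gains a power of the scale each time.

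Two more arguments are needed. A fluid limit keeps all gradients logarithmic, although there is no maximum principle in general. A multiscale argument shows that the walk cannot cross a long interval while leaving only a thin layer of local time.

**Our results.** Under (PD), the profile is in equilibrium, up to superpolynomially small errors, wherever the local time is not very small (Theorem 3.1). Rescaled profiles have a universal Brownian limit (Theorem 3.2). The walk is recurrent and converges to the TSRM, with convergence of all moments (Theorem 3.3). The vertex-repelling walk lies on the boundary of (PD), and we do not settle the conjecture for it.

**Notations:** Edge $x$ means $\{x,x+1\}$, and $\tau_x(k)$ is the time at which its $k$-th crossing is completed. The unit vector at $x$ is $\mathbf e_x$. Positive constants $c,C$ may change from line to line. We write $\varepsilon_n$ for a quantity that is $O(n^{-A})$ for every $A$, and *w.o.p.* for "with probability $1-\varepsilon_n$". We put $g_n=\lceil\log^5n\rceil$ and omit harmless integer parts.

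Section 2 collects background, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Background and Existing Results

### 2.1 Results for the Edge-Repelling Walk

The TSRM $(\mathfrak X(t))_{t\ge0}$ is a nondegenerate continuous process, self-similar with exponent $2/3$. We identify our limit through the following result.

**Theorem 2.1** (Kosygina & Peterson, 2025, Theorem 1). *Let $\alpha=\beta\mathbf e_0$ with $\beta>0$, and let $\chi^2=4\sum_jj^2e^{-\beta j^2}/\sum_je^{-\beta j^2}$. Then $(\chi/n)^{2/3}Z_{\lfloor n\cdot\rfloor}$ converges in law to $\mathfrak X$ in the Skorokhod topology.*

### 2.2 The Gibbs Measure

Put $\sigma_t=Z_t-Z_{t-1}$, $\sigma_0=1$, and

$$2\eta_x(t)=\ell_t(x)-\ell_t(x-1)+\sigma_t\mathbf 1\{Z_t=x\}.$$

Then $\eta(0)=\frac12\mathbf e_0$. If the walker keeps its direction, $\eta$ does not change. If it turns, $\eta$ becomes $\eta'=\eta-\sigma_t\mathbf e_{Z_t}$. For $H(\eta)=\sum_{x,y}\alpha(x-y)\eta_x\eta_y$ we get

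$$H(\eta')-H(\eta)=-2\sigma_t\Delta_t,\qquad\mathbb P(\text{turn}\mid\mathcal F_t)=\frac{e^{-H(\eta')}}{e^{-H(\eta)}+e^{-H(\eta')}}.\tag{3}$$

This restates the computation of Erschler et al. (2012, Section 2.5). The next lemma is standard, and is proved in Appendix A.

**Lemma 2.2.** *Under (PD) there is a stationary Markov chain $\pi$ of order $r$, with values in $\mathbb Z$, whose conditional law on a finite set of sites given the rest is proportional to $e^{-H}$. It is invariant under reflection and under $\eta\mapsto-\eta$. Moreover:*

1. *$\pi(|\eta_0|\ge K)\le Ce^{-cK^2}$, and $\pi(\eta_J=\zeta)\ge\exp(-C\sum_{x\in J}(1+\zeta_x^2))$ for every interval $J$.*
2. *The law of $(\eta_{\le0},\eta_{\ge m})$ is within $Ce^{-cm}$ of the product of its marginals in total variation.*
3. *The sums $2\sum_{x=1}^y\eta_x$ satisfy the invariance principle with variance $\chi^2=4\sum_x\mathbb E_\pi[\eta_0\eta_x]\in(0,\infty)$.*

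## 3. Main Results

In this section $Z$ is the walk (2), and $\alpha$ is even, finitely supported and satisfies (PD).

### 3.1 Local Equilibrium

**Theorem 3.1.** *Fix $\delta\in(0,1)$, and let $\tau=\tau_a(k)$ with $|a|,k\le n$. The walk can be coupled with $\tilde\eta\sim\pi$ so that, w.o.p.,*

$$\ell_\tau(y)-\ell_\tau(y-1)=2\tilde\eta_y$$

*for every $y\in[a+n^\delta,n]$ with $|y|>n^\delta$ and $\ell_\tau(y)\ge n^\delta$.*

The proof is in Appendix C. It uses the gradient bound of Appendix B.

### 3.2 Limit of the Local Time Profiles

For $p=(x_p,u_p)\in\mathbb R\times(0,\infty)$, put

$$\tau_p=\tau_{\lfloor x_pN\rfloor}\big(\lceil\chi u_p\sqrt N\rceil\big),\qquad\Lambda_p^N(y)=\frac{\ell_{\tau_p}(\lfloor yN\rfloor)}{\chi\sqrt N}.$$

A *Brownian profile from $p$* consists of two independent Brownian motions, run leftward and rightward from the value $u_p$ at $x_p$. They are reflected at height zero between $x_p$ and the origin, and absorbed at height zero elsewhere.

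**Theorem 3.2.** *For finitely many points $p$, the profiles $\Lambda_p^N$ converge jointly in law, in the uniform norm. Each limit is a Brownian profile, and the joint limit law does not depend on $\alpha$.*

### 3.3 Recurrence and Super-Diffusivity

**Theorem 3.3.** *Almost surely, $Z$ visits every site infinitely often. With $\chi$ as in Lemma 2.2,*

$$\big((\chi/n)^{2/3}Z_{\lfloor nt\rfloor}\big)_{t\ge0}\Longrightarrow(\mathfrak X(t))_{t\ge0}$$

*in the Skorokhod topology. All moments of $(\chi/n)^{2/3}Z_n$ converge. In particular,*

$$\mathbb EZ_t^2\sim\chi^{-4/3}\,\mathbb E[\mathfrak X(1)^2]\,t^{4/3}.$$

Theorems 3.2 and 3.3 are proved in Appendix E, after thin layers are excluded in Appendix D.

## 4. Examples

**Example 1 (windows).** Let $h=k+s$, with $k\ge0$ an integer and $0<s<1$. The kernel of (1) has

$$\hat\alpha(\theta)=\beta\,\frac{(1-s)\sin^2(k\theta/2)+s\sin^2((k+1)\theta/2)}{\sin^2(\theta/2)}.$$

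This is positive because $k$ and $k+1$ are coprime. So Theorem 3.3 holds for (1) for every $\beta>0$ and every positive $h\notin\{2,3,\dots\}$.

**Example 2 (plateaus).** On a plateau, gradient descent perturbed at every step by (1) is just the walk. For $h$ as in Example 1, its exit time from $[-N,N]$, divided by $N^{3/2}$, is tight in $(0,\infty)$. For independent perturbations the scale is $N^2$.

**Example 3 (the boundary).** The two-parameter family of Erschler et al. has $\alpha(0)=2(a+b)$ and $\alpha(\pm1)=2a$. Here (PD) is their conjectured regime $-b/3<a<b$. The endpoint $a=b$ is the vertex-repelling walk, up to the convention for the visit at time zero. Any semidefinite kernel, including this one, satisfies (PD) once an arbitrarily weak edge repulsion is added.

## 5. Conclusion

For the walks (2), the exponent $2/3$ and the TSRM limit follow from strict positive definiteness, with no need for exact solvability. When $\hat\alpha$ has zeros, the exponential mixing used here is unavailable, and a different argument is needed.

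## A. Properties of the Gibbs measure

Let $c_0=\min\hat\alpha$ and $\Omega_x=e^{-\epsilon|x-x_0|}$. Applying (PD) to $\sqrt\Omega f$ gives an $\epsilon_0>0$ such that, for $0<\epsilon\le3\epsilon_0$,

$$\sum_x\Omega_xf_x(\alpha*f)_x\ge\frac{c_0}2\sum_x\Omega_xf_x^2\tag{A.1}$$

whenever the right side is finite. In particular,

$$|f_x|\le Ce^{\epsilon_0|x|}\ \text{ and }\ f_x(\alpha*f)_x=0\ \text{ for all }x\quad\Longrightarrow\quad f=0.\tag{A.2}$$

*Proof of Lemma 2.2.* By the Fejér–Riesz theorem, $H(\eta)=\frac{c_0}2\sum_x\eta_x^2+\sum_x(\sum_{j=0}^r\theta_j\eta_{x+j})^2$ for some real $\theta_j$. Cutting $\eta$ into blocks $\xi_i\in\mathbb Z^r$ gives $H=\sum_iq(\xi_i,\xi_{i+1})$ with $q$ positive definite.

The matrix $T=e^{-q}$ is Hilbert–Schmidt with positive entries. By the Perron–Frobenius–Jentzsch theorem, $\rho^{-m}T^m\to\psi\otimes\psi^*$ exponentially fast in Hilbert–Schmidt norm, where $\rho$ is the top eigenvalue. The eigenvalue equations put $\psi$ and $\psi^*$ between $e^{-C(1+|\xi|^2)}$ and $Ce^{-c|\xi|^2}$. Define

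$$\pi(\xi_0,\dots,\xi_m)=\rho^{-m}\psi^*(\xi_0)T(\xi_0,\xi_1)\cdots T(\xi_{m-1},\xi_m)\psi(\xi_m).$$

This is the limit of the Gibbs measures with zero boundary values on arbitrary growing intervals, so it has the stated symmetries. Items 1 and 2 follow from the formula, and they imply the invariance principle. The variance is positive because the sums between returns to the zero block are i.i.d. and nondegenerate. ∎

**Remark A.1.** Conditioning on $r$ consecutive values of size $O(\log n)$ multiplies probabilities by at most $e^{C\log^2n}$. Under such a conditioning, the next $g_n$ values are w.o.p. at most $\log^2n$ in size, and the later values have a law within $\varepsilon_n$ of $\pi$. Two independent copies conditioned in this way show $r$ zeros at the same place within $g_n$ steps, w.o.p. To see this, test $\sqrt{g_n}$ places at spacing $\sqrt{g_n}$.

**Lemma A.2.** *Let $\mu$ be the Gibbs measure on an interval $J$ of length $\lambda$, with any boundary values. Then*

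$$\operatorname{Var}_\mu G\le C\lambda^C\sum_{x\in J}\sum_\zeta\min\{\mu(\zeta),\mu(\zeta-\mathbf e_x)\}\big(G(\zeta)-G(\zeta-\mathbf e_x)\big)^2.$$

*Proof.* The measure is proportional to $e^{-H(\zeta-\bar\zeta)}$ for some $\bar\zeta\in\mathbb R^J$. Put $f=\mathbb E\zeta-\bar\zeta$ on $J$ and $f=0$ elsewhere. A one-dimensional lattice Gaussian has mean within $C$ of its center. Conditioning on all sites but one therefore gives $|\alpha*f|\le C$ on $J$. By (A.1), $|f|\le C$. This holds for every finite set $J$ and every center.

Let $U\subset J$ have at most $2r$ sites. Differentiate the logarithm of the marginal weight in $\zeta_U$, viewed as a real vector, and apply the last bound on $J\setminus U$. The marginal is then seen to be proportional to $\exp(-Q(\zeta_U-\bar\zeta_U)+\Theta(\zeta_U))$. Here $Q$ is a Schur complement, with eigenvalues in $[c,C]$, and $\Theta$ is $C$-Lipschitz.

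This marginal satisfies the stated inequality with a uniform constant. Indeed, on a cube of bounded size around $\bar\zeta_U$ the weights are bounded below. Outside it, each point has a neighbor at least $16r$ times heavier. Follow these neighbors to the cube, and use $(\sum_{i\ge0}d_i)^2\le\sum_i2^{i+1}d_i^2$. The edge leaving a point $\zeta$ is charged at most $\sum_i2^{i+1}(4r)^i(16r)^{-i}\mu(\zeta)=4\mu(\zeta)$.

We finish by bisection (cf. Martinelli, 1999). Split $J$ into halves $J_1,J_2$, and let $U$ consist of up to $r$ sites on each side of the cut. Apply the inequality on $U$ to functions of one side. It bounds the maximal correlation between the two sides of $U$ by $1-c$. By the Markov property, the same bound holds for $\zeta_{J_1}$ and $\zeta_{J_2}$. Hence

$$\operatorname{Var}G\le C\,\mathbb E\big[\operatorname{Var}(G\mid\zeta_{J_1})+\operatorname{Var}(G\mid\zeta_{J_2})\big].$$

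Iterate $\lceil\log_2\lambda\rceil$ times, and apply the one-site inequality. ∎

## B. A logarithmic bound on the gradients

A *system* is a finite interval of *active* sites together with an initial state $(Z_0,\sigma_0,\eta(0))$. At active sites the walker follows (3), which also defines $\Delta_t$. At the two adjacent sites, the *walls*, it turns without changing $\eta$. All $\eta_x(0)$ are integers, except at one site at most. Active sites with integer values are called *ordinary*.

The weight $e^{-H}$ gives a finite invariant measure that charges every state. So all states are recurrent, and all edges between the walls are crossed infinitely often.

In a system, $\ell_t(x)$ counts crossings since time zero, and $v_t(x)$ counts departures from $x$. For active $x$,

$$\ell_t(x)-\ell_t(x-1)=2(\eta_x(t)-\eta_x(0))-\sigma_t\mathbf 1\{Z_t=x\}+\sigma_0\mathbf 1\{Z_0=x\}.\tag{B.1}$$

Put $\phi_x(t)=\eta_x(t)+\frac12\operatorname{sgn}(Z_t-\sigma_t/2-x)$. Then $\Delta_t=(\alpha*\phi(t))_{Z_t}$. A step from an active site $x$ changes only $\phi_x$, by $\sigma_{t+1}$. Since crossings of an edge alternate in direction, for active $x,x+1$ we have

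$$v_t(x+1)-v_t(x)=\big[\phi_x+\phi_{x+1}\big]_0^t+O(1).\tag{B.2}$$

**Lemma B.1.** *There is a $\lambda$ such that the following holds for every path of every system and every $K\ge\lambda$. Suppose that for $|x-x_0|\le\lambda$ we have $|\phi_x(0)|\le K/\lambda$ and $\max_{s\le t}|\phi_x(s)|\le2K$. Suppose also that for all such active $x$ and all $s_1\le s_2\le t$,*

$$\sum_{s_1\le s<s_2,\ Z_s=x}(\sigma_{s+1}\Delta_s+|\Delta_s|-1)\le K^2/\lambda.\tag{B.3}$$

*Then $|\phi_{x_0}(t)|<K$.*

*Proof.* We use fluid limits, as in queueing theory (Dai, 1995). A *fluid path* consists of an interval $I\subset\mathbb Z$ and locally Lipschitz functions of time $\phi_x,v_x$, vanishing for $x\notin I$, such that

$$|d\phi_x|\le dv_x,\qquad dv_{x+1}-dv_x=d\phi_x+d\phi_{x+1}\quad(x,x+1\in I).$$

Write $\Delta=\alpha*\phi$. On a time interval $[s,t]$, put $\mathcal A_x=\int|\phi_x|\,dv_x$ and $\mathcal R_x=\int|\Delta_x|\,dv_x$.

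*Step 1.* For every $\theta>0$ there is an $M$ such that all fluid paths satisfy

$$\mathcal A_y\le\theta\sum_ze^{-\epsilon_0|z-y|}\mathcal A_z+M\sum_{|x-y|\le M}\mathcal R_x+3\phi_y(t)^2.\tag{B.4}$$

Cover the times with $|\phi_y|\ge\mu>0$ by successive intervals. Each starts at such a time, and ends when $v_y$ has grown by half the starting value of $|\phi_y|$. An incomplete last interval contributes at most $3\phi_y(t)^2$. The contribution of the uncovered times vanishes as $\mu\to0$. So it suffices to prove (B.4), without its last term, on a complete interval. By scaling, take $y=0$, $|\phi_0(s)|=1$ and $v_0(t)-v_0(s)=\frac12$. Then $\mathcal A_0\le1$.

Suppose there are counterexamples with $M\to\infty$. Along them, $\mathcal A_z\le e^{\epsilon_0|z|}/\theta$ and $\mathcal R_x\to0$. The oscillation of $\phi_z$ is at most $2\sqrt{\mathcal A_z}$, so the increment of $v_z$ is at most $Ce^{\epsilon_0|z|/2}$. Parametrize time by $[0,1]$, proportionally to $\sum_ze^{-\epsilon_0|z|}v_z$. Along a subsequence, $I$, $v_z-v_z(s)$ and $b_z=\phi_z-\phi_z(s)$ converge, and each $\Delta_x(s)$ converges in $[-\infty,\infty]$. In the limit, $|\dot b_z|\le Ce^{\epsilon_0|z|}$.

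If $\Delta_x(s)$ diverges, the limit of $v_x$ is constant. Otherwise the limit of $\Delta_x$ vanishes $dv_x$-almost everywhere, and then so does its derivative. In both cases $\dot b_x(\alpha*\dot b)_x=0$ almost everywhere. By (A.2), $b=0$.

Thus every $v_z$, $z\in I$, has limiting increment $\frac12$. It follows that $\phi(s)$ has a subsequential limit $f$ with $|f_z|\le2e^{\epsilon_0|z|}/\theta$, with $\alpha*f=0$ on $I$, and with $f=0$ off $I$. Since $|f_0|=1$, this contradicts (A.2).

*Step 2.* Suppose also that $|\phi_x|\le2$ and $\Delta_xd\phi_x\le-|\Delta_x|dv_x$. Let $\Omega_x=e^{-\epsilon|x|}$ with $\epsilon\le\epsilon_0/2$. Let $\mathcal A$, $\mathcal R$ and $V$ be the $\Omega$-weighted sums of $\mathcal A_x$, $\mathcal R_x$ and $\phi_x^2$. Summing (B.4) with $\theta$ small gives $\mathcal A\le C(\mathcal R+V(t))$, uniformly in $\epsilon$. Next,

$$d\sum_x\Omega_x\phi_x\Delta_x=2\sum_x\Omega_x\Delta_xd\phi_x+\sum_{x,z}\alpha(x-z)(\Omega_z-\Omega_x)\phi_zd\phi_x.$$

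The function $F(p,q)=\operatorname{sgn}(p)\int_0^q(|p|-|u|)_+du$ satisfies $|F|\le p^2$, $|\partial_pF|\le|p|$ and $|p-\partial_qF|\le|q|$. Differentiating $F(\phi_z,\phi_x)$ gives

$$\Big|\int\phi_zd\phi_x\Big|\le\mathcal A_x+\mathcal A_z+\phi_z(s)^2+\phi_z(t)^2.$$

By (A.1), $\frac{c_0}2V(t)+2\mathcal R\le CV(s)+C\epsilon(\mathcal A+V(t))$. For small $\epsilon$ we conclude that

$$V(t)+\mathcal A\le CV(s).\tag{B.5}$$

*Step 3.* Suppose the lemma fails along $\lambda\to\infty$, with $x_0=0$. Divide $\phi$ and $v$ by $K$. Use as a clock the sum of $2^{-|x|}v(x)/K$ over active $|x|\le\lambda$, shifted so that it ends at time $0$. By (B.2) and (B.3), a subsequence converges to a fluid path as in Step 2, with $|\phi_0(0)|\ge1$.

If this path has finite duration, it starts from $\phi=0$, which contradicts (B.5). Otherwise every $v_x$, $x\in I$, has infinite total increment, because the increments of $v_x$ and $v_0$ differ by at most $C|x|$. But (B.5) makes $\int_{-\infty}^0|\phi_x|dv_x$ finite. Since $|d\phi_x|\le dv_x$, this forces $\phi_x(s)\to0$ as $s\to-\infty$. Hence $V(s)\to0$, which again contradicts (B.5). ∎

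Call a system *$n$-tame* if $|\eta_x(0)|\le\kappa\log(n+|x|)$ for all $x$. Here $\kappa$ is any fixed constant. Estimates may depend on $\kappa$, but are uniform over such systems.

**Proposition B.2.** *In an $n$-tame system, w.o.p., $|\eta_x(t)|\le C\log(n+|x|+v_t(x))$ for all $x$ and $t$.*

*Proof.* At an active site, $\mathbb E[e^{\sigma_{s+1}\Delta_s+|\Delta_s|}\mid\mathcal F_s]\le2$. Apply Markov's inequality, and take a union bound over sites and pairs of visit numbers. W.o.p., every sum in (B.3) is at most $\log^2(n+|x|+v_{s_2}(x))$.

Let $t$ be the first time at which $|\phi_{x_0}(t)|\ge K:=C_1\log(n+|x_0|+v_t(x_0))$ for some $x_0$. By (B.2), the values of $\log(n+|x|+v_t(x))$ at active sites within distance $\lambda$ of $x_0$ have ratios $1+o(1)$. For large $C_1$, Lemma B.1 gives a contradiction. ∎

We will consider polynomially many sites around the origin, up to a time when one of them has had polynomially many visits. By (B.2), w.o.p. all their visit counts are then polynomial in $n$, and all their $|\eta_x|$ are at most $C\log n$. We call configurations that violate this bound *bad*. An $n$-tame system is also $n'$-tame for every $n'\ge n$. Therefore the exceptional event contributes only $\varepsilon_n$ to the expectation of any fixed polynomial in these counts and gradients.

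## C. Proof of Theorem 3.1

We work in an $n$-tame system. Through Proposition C.3, all sites named are ordinary, and all sites and counts are at most polynomial in $n$.

When step $t$ crosses an edge $\le y$, put $S_y(t)=(Z_t,\sigma_t,(\ell_t(x))_{x\le y})$. By (B.1), this determines $\eta_{\le y}(t)$. Together with $\eta_{(y,b]}(t)$, it determines $S_b(t)$. Each value of $S_y$ occurs at most once. For such a time $\tau$, define

$$\mathsf K_\tau(y,b)=\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}\big(\eta_{(y,b]}(\tau)\mid S_y(\tau)\big)\,\Big\|\,\pi\big(\cdot\mid\eta_{(y-r,y]}(\tau)\big)\Big),\qquad B_a(k;\lambda)=\mathsf K_{\tau_a(k)}(a,a+\lambda).$$

The chain rule gives $\mathsf K_\tau(y,b)=\mathsf K_\tau(y,y')+\mathsf K_\tau(y',b)$.

Suppose the $k$-th crossing of edge $a$ is leftward. Until the next crossing, $S_{a+r}$ evolves autonomously and $\eta_{>a}$ is frozen. By data processing, $\mathsf K(a+r,b)$ does not increase. So for $\lambda\ge r$,

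$$B_a(k+1;\lambda)\le B_a(k+1;r)+B_a(k;\lambda).\tag{C.1}$$

Let $y\ge x+r$. At an arrival at $x$, call $(x,(\ell(x'))_{x'\le y})$ the *node*. It determines $\Delta$ and the arrival number. Its *cost* is its probability, multiplied by the KL divergence of the conditional law of the arrival direction $\sigma$ from $e^{-\sigma\Delta}/(2\cosh\Delta)$. Let $D_x(j;y)$ be the total cost of the nodes at $x$ with arrival number $j$.

By convexity, $D_x(j;y)$ is nondecreasing in $y$. The divergence is at most $1+2|\Delta|$, so bad nodes cost $\varepsilon_n$ in total. If $0<x-a\le\lambda$ and $\lambda\ge g_n$, then (B.1) gives:

$$\text{a node that is not bad has arrival number within }\lambda^2\text{ of }\ell(a).\tag{C.2}$$

**Fluxes.** Suppose the $k$-th crossing of $a$ is rightward, and fix $b>a$. Let $s$ be a value of $S_a(\tau_a(k))$. Let $\nu$ be the law under $\pi$ of $\zeta=\eta_{(a,b+r]}$, given the $r$ preceding values in $s$.

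For $a\le x\le b$, let $\nu(\zeta)f_x^\pm(\zeta)$ be the probability that $s$ occurs and that, during $[\tau_a(k),\tau_a(k+1)]$, the walker completes a crossing of edge $x$ in direction $\pm$ with configuration $\zeta$. Write $\zeta'=\zeta-\mathbf e_x$. For $a<x\le b$, rule (3) gives

$$f_x^+(\zeta)=f_{x-1}^-(\zeta')=\frac{\nu(\zeta)f^+_{x-1}(\zeta)+\nu(\zeta')f_x^-(\zeta')}{\nu(\zeta)+\nu(\zeta')}.\tag{C.3}$$

Every excursion to the right of $b$ returns with $\eta_{\le b}$ unchanged. Hence

$$\nu f_b^+\text{ and }\nu f_b^-\text{ have the same marginal on }(a,b].\tag{C.4}$$

Below, sums and $L^2(\nu)$ norms include a sum over $s$. Put $\mathcal S_x^\pm=\sum\nu f_x^\pm\log f_x^\pm$. These sums converge by Proposition B.2.

The two terms in the numerator of (C.3) are the two ways of reaching one node. Its cost is exactly the Jensen gap of $f\log f$ in (C.3). So the total cost $\mathsf D(k)$ of the nodes in $(a,b]$ with $\ell(a)=k$, taken with $y=b+r$, telescopes:

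$$\mathsf D(k)=\mathcal S_a^+-\mathcal S_a^-+\mathcal S_b^--\mathcal S_b^+.\tag{C.5}$$

Since $f\log(f/\bar f)-f+\bar f\ge(\sqrt f-\sqrt{\bar f})^2$, we also have

$$\sum_{a<x\le b}\sum_\pm\Big\|\sqrt{f_x^\pm}-\sqrt{f_{x-1}^\pm}\Big\|^2\le\mathsf D(k).\tag{C.6}$$

**Lemma C.1.** *There is a $C_1$ such that, for $k\ge2$ and $\lambda'=\lambda+g_n$,*

$$B_a(k;\lambda)\le(\lambda')^{C_1}\sum_{a<x\le a+\lambda'}\ \sum_{|j-k|\le2\lambda'^2}D_x(j;a+\lambda'+r)+\varepsilon_n.$$

*Proof.* We treat a rightward crossing $k$ and the next crossing together. Take $b=a+\lambda'$, and let $G^2$ be the common marginal density in (C.4).

Combine the first equality of (C.3) with (C.6), and then integrate out $\zeta_{(b,b+r]}$. For $a<x\le b-r$, the conditional law of these coordinates does not involve $\zeta_x$. The triangle inequality therefore gives

$$\sum\min\{\nu(\zeta),\nu(\zeta')\}\big(G(\zeta)-G(\zeta')\big)^2\le C\lambda'\mathsf D(k).$$

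Let $\xi=\zeta_{(b-r,b]}$ and $\Psi=\mathbb E_\nu[G\mid\xi]$. Lemma A.2 gives $\|G-\Psi\|^2\le(\lambda')^C\mathsf D(k)$. By (C.6), the marginals of $\nu f_a^\pm$ on $(a,b]$ are within squared Hellinger distance $(\lambda')^C\mathsf D(k)$ of $\Psi^2\nu$.

If neither $s$ nor $\xi$ is bad, Lemma 2.2 shows that conditioning on $\xi$ changes the marginal of $\nu$ on $(a,a+\lambda]$ by at most $e^{C\log^2n-cg_n}$. Bad values carry $\Psi^2\nu$-mass $\varepsilon_n$, because $\Psi^2\le\mathbb E_\nu[G^2\mid\xi]$. So on $(a,a+\lambda]$, the measure $\nu f_a^\pm$ is within squared Hellinger distance $(\lambda')^C\mathsf D(k)+\varepsilon_n$ of an $s$-dependent multiple of $\nu$. At the price of a factor 4, that multiple can be taken to be $\mathbb P(s)$.

Finally, let $\varphi\le1/\nu$ be the conditional density on $(a,a+\lambda]$ given $s$. Then

$$\varphi\log\varphi-\varphi+1\le C\big(1+\log(1/\nu)\big)(\sqrt\varphi-1)^2.$$

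Off bad configurations, $\log(1/\nu)\le C\lambda'\log^2n$. Terms with $\varphi\le e$ need no logarithmic factor. Bad configurations with $\varphi>e$ contribute at most their expected value of $\log(1/\nu)$, which is $\varepsilon_n$. Now apply (C.2). ∎

**Lemma C.2.** *If $\lambda=b-a\ge g_n$ and crossing $k_1$ of edge $a$ is rightward, then*

$$\sum_{a<x\le b}\ \sum_{j=k_1+\lambda^2}^{k_2-\lambda^2}D_x(j;b+r)\le B_a(k_1;\lambda+r)+\sum_{j=k_1-\lambda^2}^{k_2+\lambda^2}\big(B_a(j;r)+B_b(j;r)\big)+\varepsilon_n.$$

*Proof.* By (C.2), it suffices to bound the sum of (C.5) over rightward $k\in[k_1,k_2]$.

The values of $S_a$ at the two ends of the excursion determine each other. So $\mathcal S_a^+-\mathcal S_a^-=B_a(k;\lambda+r)-B_a(k+1;\lambda+r)$. By (C.1), these differences sum to at most $B_a(k_1;\lambda+r)+\sum_jB_a(j;r)$.

By (C.4) and the chain rule, $\mathcal S_b^--\mathcal S_b^+$ is a difference of conditional divergences of $\eta_{(b,b+r]}$ given $S_b$. Drop the subtracted one. The other sums to at most $\sum_jB_b(j;r)+\varepsilon_n$, because only bad values of $S_b$ have a crossing number outside the stated range. ∎

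**Proposition C.3.** *Fix $\delta\in(0,1)$. Suppose that $|a|\le n$, that $n^\delta\le k\le n$, and that all sites within $n^\delta$ of $a$ are ordinary. Then $B_a(k;r+1)=\varepsilon_n$.*

*Proof.* Measure positions from $a$. Put $L=n^{\delta/(2C_1+6)}$ and $m=L^{C_1+3}=n^{\delta/2}$. For fixed $i\ge1$, define

$$\mathcal D_i=\sum_{|x|\le4iL}\ \sum_{|j-k|\le5im}D_x\big(j;(4i+1)L\big).$$

Lemma C.2 bounds $\mathcal D_i$ for each of the following choices:

- a left end in $[-(4i+2)L,-(4i+1)L]$ and a right end in $[(4i+1)L,(4i+2)L]$;
- a rightward $k_1\in[k-(5i+2)m,k-(5i+1)m]$, with $k_2=k+(5i+1)m$.

Apply Lemma C.1 to each term of that bound, and average over the choices. For large $n$,

$$\mathcal D_i\le C_i\Big(\frac{L^{C_1+2}}m+\frac{g_n^{C_1+3}}L\Big)\mathcal D_{i+1}+\varepsilon_n\le L^{-1/2}\mathcal D_{i+1}+\varepsilon_n.$$

Also $\mathcal D_i=O(n)$ for each $i$. Iterating any fixed number of times gives $\mathcal D_1=\varepsilon_n$. Lemma C.1 finishes the proof. ∎

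**Proposition C.4.** *Fix $\delta\in(0,1)$, and let $\tau=\tau_a(k)$ with $|a|,k\le n$ in an $n$-tame system. Using $\mathcal F_\tau$ and independent randomness, one can construct $\tilde\eta\sim\pi$ with two properties.*

1. *For $y\ge a$, given $\mathcal G_y=\sigma(S_y(\tau),\tilde\eta_{\le y})$, the sequence $\tilde\eta_{>y}$ has law $\pi(\cdot\mid\tilde\eta_{\le y})$.*
2. *W.o.p., $\eta_y(\tau)=\tilde\eta_y$ for every $y\in[a+n^\delta,n]$ such that $\ell_\tau(y)\ge n^\delta$ and all sites within $n^\delta$ of $y$ are ordinary.*

*Proof.* Call $y\in(a+r,n]$ *free* if all sites within $n^{\delta/2}$ of $y-r$ are ordinary and $n^{\delta/2}\le\ell_\tau(y-r)\le n^2$.

On $\{\ell_\tau(y-r)=j\}$, the walker stays at sites $\le y-r$ from $\tau_{y-r}(j)$ until $\tau$. By data processing, this event contributes at most $B_{y-r}(j;r+1)$ to $\mathsf K_\tau(y,y+1)$. Apply Proposition C.3 at scale $n^2$, and then Pinsker's inequality. At free sites, the conditional law of $\eta_{y+1}(\tau)$ given $S_y(\tau)$ is the transition law of $\pi$, with total expected error $\varepsilon_n$.

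Sample $\tilde\eta_{\le a}$ independently of the walk, and proceed to the right. If $y$ is free and the last $r$ values of the two sequences agree, couple the next values maximally. Otherwise sample $\tilde\eta_{y+1}$ conditionally independently. This gives property 1.

For $y$ as in property 2, the preceding $2g_n$ sites are w.o.p. free, by Proposition B.2. By Remark A.1 the sequences meet there, and they then stay together up to $y$. ∎

Appendices D and E use only finite systems to prove recurrence. Once recurrence is known, letting the walls tend to infinity in Proposition C.4 gives Theorem 3.1.

## D. Thin layers of local time do not occur

Call $z$ *$m$-regular* for $\eta$ if, for $1\le j\le m$,

$$|\eta_{z+j}|\le\kappa_0\log(j+2),\qquad|\eta_{z+1}+\dots+\eta_{z+j}|\le\kappa_0\sqrt j.$$

We fix $\kappa_0$ so that this has $\pi$-probability at least $cm^{-1/2}$. To see that this is possible, impose three bounds on each block $(2^i,2^{i+1}]$: $i$ on the entries, $C2^{i/2}$ on the partial sums, and $C$ on the last $r$ entries. For large $C$ and then large $i$, Lemma 2.2 gives each block conditional probability at least $3/4$. The first few blocks vanish with positive probability.

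Put $\kappa_1=6\kappa_0+2$ and $F_m=\{\ell_\tau(z+m)\ge\kappa_1\sqrt m\}$. Let $2m\le m'\le4m$, and let $z$ be $m'$-regular for $\eta(0)$. Suppose Proposition C.4 applies on $[z+m,z+m']$, at a scale polynomial in $m$ and with threshold below $\sqrt m/2$. Then, for every $E\in\sigma(S_{z+m}(\tau))$,

$$\mathbb P(E\cap F_m\cap F_{m'})\ge2c_1\mathbb P(E\cap F_m)-\varepsilon_m,\tag{D.1}$$

where $c_1\in(0,\frac12)$ depends only on $\alpha$. Indeed, by Remark A.1 and the invariance principle, the following has conditional probability at least $2c_1$: the partial sums of $2\tilde\eta$ on this interval stay above $-\sqrt m$ and end above $2\kappa_1\sqrt m$. Those of $2\eta(0)$ have size at most $6\kappa_0\sqrt m$. By (B.1), $\ell_\tau$ then stays above the threshold and $F_{m'}$ occurs.

Set $\gamma=1+\log_2(1/c_1)$.

**Lemma D.1.** *Suppose that $\sup_x|\eta_x(0)|\le\kappa\log n$, that $z$ is $n$-regular for $\eta(0)$, that $[z,z+2n]$ is ordinary, and that $Z_0>z+n$. For large $n$, with probability at least $n^{-\gamma}$, edge $z+n$ is crossed at least $\kappa_1\sqrt n$ times before the walker hits $z$.*

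*Proof.* Form a second system by putting a wall at $z+r+1$ and setting $\eta_{\le z}=0$. With $z$ as origin, it is $m$-tame for every $m\ge2$. Let $m_0$ be a large constant. Let $\tau$ be the time of crossing number $\lceil2\kappa_1\sqrt{m_0}\rceil$ of the edge next to the wall.

Let $E$ be the event that $\ell_\tau\le m_0$ on the first $3r$ edges. Use Propositions B.2 and C.4 at scale $m_0$, with $\delta=1/4$. As for (D.1), they give $\mathbb P(E\cap F_{m_0})\ge c_1$.

Choose scales $m_0<m_1<\dots<m_k=n$ with successive ratios in $[2,4]$. If $m_0$ is large, the error in (D.1) at scale $m_i$ is at most $c_1^{i+2}$. By induction, $\mathbb P(E\cap F_n)\ge c_1^{k+1}\ge n^{1-\gamma}$.

Now compare the probability of a path in $E$, up to time $\tau$, in the two systems. Only steps from the wall and from the next $r$ sites have different probabilities. On $E$, their number and the values of $|\Delta|$ at those steps are bounded in terms of $m_0$. So the original probability is at least $c(m_0)$ times the modified one. ∎

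**Proposition D.2.** *Consider systems with random initial states, with active sites in $[-N^3,N^3]$, with $[0,2N]$ ordinary, and with $Z_0>2N$. Let $\eta^0$, given at time zero, be either identically zero or of law $\pi$. Let $E$ be the event that $\eta(0)=\eta^0$ on $[0,N]$ and $\sup_x|\eta_x(0)|\le\kappa\log N$. Then, for $\tau=\tau_0(1)$ and $\epsilon>0$,*

$$\limsup_{N\to\infty}\mathbb P\big(E,\ \ell_\tau(N)<\epsilon\sqrt N\big)\le C\epsilon.$$

*Proof.* Put $m=N^{1/(10(\gamma+3))}$, $n=m^{1/(3(\gamma+2))}$ and $g=g_N$. Call $y\in[N/3,N]$ *good* if $[y-2m,y-m]\cap2n\mathbb Z$ contains at least $n^{\gamma+1}$ sites $z$ that are $(y-z)$-regular for $\eta^0$. If $\eta^0=0$, every $y$ is good. Under $\pi$, the number of such $z$ is at most $m$ and has mean at least $c\sqrt m/n\ge2n^{\gamma+1}$. So $y$ is good with probability at least $1/m$.

*Step 1.* Condition on initial data in $E$, and let $y$ be good. Apply Lemma D.1 to each of its regular sites $z$ in turn, at the first visit to $z+n+1$. By Proposition B.2, w.o.p. all these applications are allowed. So w.o.p. at least one of the sites satisfies $\ell_\tau(z+n)\ge\kappa_1\sqrt n$.

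Let $E_y=\{\ell_\tau(y-2m)\le m^2\}$. For some $z$ we thus have $\mathbb P(E_y\cap F_n)\ge\mathbb P(E_y)/m-\varepsilon_N$. Iterate (D.1) from scale $n$ to scale $y-z$. Since gradients are w.o.p. $O(\log N)$, this gives

$$\mathbb P(\ell_\tau(y)\le m)\le m^{\gamma+1}\,\mathbb P\big(2\sqrt m\le\ell_\tau(y)\le2m^2\big)+\varepsilon_N.\tag{D.2}$$

*Step 2.* Take $\tilde\eta$ from Proposition C.4 with small $\delta$. Off $E$, sample it independently. Put $Y(y)=\sum_{x=1}^y(\tilde\eta_x-\eta_x^0)$, and define the ladder set

$$\mathcal L=\big\{y\in[N/2,N]:\ Y(y')>Y(y)\text{ for all }y'\in(y,N],\ \ Y(N)-Y(y)\ge\epsilon\sqrt N\big\}.$$

Let $\mathcal L'$ be the set of good $y$ with $y+g\in\mathcal L$.

W.o.p. the following holds on $E$. If $y\in\mathcal L'$ and $\ell_\tau(y)\ge2\sqrt m$, then $\ell_\tau-2Y$ is constant on $[y+g,N]$. In that case $\ell_\tau(N)\ge\epsilon\sqrt N$, and $\ell_\tau$ increases strictly along the later points of $\mathcal L$. So at most $3m^2$ points $y\in\mathcal L'$ have $2\sqrt m\le\ell_\tau(y)\le2m^2$.

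Given the initial data, $\{y\in\mathcal L'\}$ depends only on $\tilde\eta_{>y+g}$. By Remark A.1, it is independent of $\ell_\tau(y)$ up to $\varepsilon_N$. Multiply (D.2) by its probability and sum over $y$:

$$\mathbb E\big[\mathbf 1_E\,\#\{y\in\mathcal L':\ell_\tau(y)\le m\}\big]\le4m^{\gamma+3}=4N^{1/10}.$$

By Markov's inequality, it remains to show that $|\mathcal L'|\ge N^{1/4}$ with probability at least $1-C\epsilon-o(1)$.

*Step 3.* Read the independent sequences $\tilde\eta$ and $\eta^0$ leftward from $N$. The points of $\mathcal L$ are the strict records of $Y(N)-Y(y)$ at or above $\epsilon\sqrt N$, so they are stopping times. With probability $1-C\epsilon-o(1)$, this sum reaches $2\epsilon\sqrt N$ before $N/2$, with steps of size $O(\log N)$. Then $|\mathcal L|\ge c\epsilon\sqrt N/\log N$.

Keep every $3m$-th record. By Remark A.1, each kept record gives a point of $\mathcal L'$ with conditional probability at least $1/(2m)$. Since $\sqrt N/(m^2\log N)\gg N^{1/4}$, the claim follows. ∎

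## E. Proofs of Theorems 3.2 and 3.3

The limiting picture of reflection and coalescence is that of Tóth & Werner (1998) and Soucaliuc et al. (2000). Building each profile above the previous one also appears in Marêché & Mountford (2023). The idea of recovering the path from profiles and merge points is due to Kosygina & Peterson (2025).

Use the system with active sites $[-N^2,N^2]$. It agrees with $Z$ up to time $N^2$. By Proposition B.2, it is w.o.p. tame when restarted at any time considered below. All earlier results also hold in mirror image.

**Step 1: one profile.** Propositions B.2 and C.4 show that $\Lambda_p^N$ is tight on compact sets, with continuous limits. Take a countable dense product set of points $p$ containing the given ones. Pass to a subsequence along which all the objects below converge jointly, and realize this convergence almost surely.

To the right of $x_p$, there is a Brownian motion $W$ such that $\Lambda_p-W$ is locally constant on $\{\Lambda_p>0\}$. Its increments after $y$ are independent of $(\Lambda_p,W)$ up to $y$, including the left half of $\Lambda_p$.

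If $x_p<y<0$, Proposition D.2 with $\eta^0=0$ gives $\Lambda_p(y)>0$ almost surely. Apply Itô's formula to $(\Lambda_p-\epsilon)_+^2$ and let $\epsilon\to0$. On $[x_p,0]$ we get

$$\Lambda_p(y)^2=u_p^2+2\int_{x_p}^y\Lambda_p\,dW+(y-x_p).$$

This is the squared Bessel equation of dimension one. Hence $\Lambda_p$ is a reflected Brownian motion there, and is determined by $W$.

Let $\Lambda_p^\circ\le\Lambda_p$ be obtained by stopping each half at its first zero beyond both $x_p$ and the origin. It is a Brownian profile.

For $x_p\ne x_q$, the events $\{\Lambda_p(x_q)>u_q\}$ and $\{\Lambda_q(x_p)>u_p\}$ are disjoint, since they order $\tau_p$ and $\tau_q$ oppositely. For the stopped profiles, their probabilities already sum to one. This follows from the reflection principle: Brownian motion from $u$, absorbed at zero, exceeds $u'$ with the same probability that reflected Brownian motion from $u'$ is below $u$. If $x_p$ and $x_q$ have opposite signs, first condition on the values at the origin.

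So $\Lambda_p$ and $\Lambda_p^\circ$ have the same one-point laws, and therefore $\Lambda_p=\Lambda_p^\circ$.

Write $p\prec q$ if $\tau_p<\tau_q$ eventually. Almost surely, this is equivalent to $\Lambda_p(x_q)<u_q$, and also to $\Lambda_q(x_p)>u_p$.

**Step 2: the next profile.** Apply Proposition C.4 to the system restarted at $\tau_p$. On $\{p\prec q\}$, it gives a Brownian motion $W$, with $W(x_q)=0$, such that $\Lambda_q-W$ is locally constant on $\{y>x_q:\Lambda_q(y)>\Lambda_p(y)\}$. This $W$ is independent of the profiles up to time $\tau_p$ together with the left half of $\Lambda_q$.

We claim that $\Lambda_q$ is driven by $W$, reflected on $\Lambda_p$ up to $y_0=x_p\vee x_q$, and absorbed by $\Lambda_p$ afterward.

Let $x_q<y<x_p$. By considering the last contact point before $y$,

$$\Lambda_q(y)\le\bar\Lambda(y):=W(y)+\max\Big\{u_q,\ \max_{[x_q,y]}(\Lambda_p-W)\Big\}.$$

Let $o=(y,u)$ be in our dense set. Run $u+W(\cdot)-W(y)$ leftward from $y$ until it meets $\Lambda_p$, and then follow $\Lambda_p$. Call this path $\Gamma$. Conditionally on $\Lambda_p(y)<u$, it has the law of the left half of a Brownian profile from $o$. Therefore

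$$\begin{aligned}\mathbb P(p\prec q,\ \bar\Lambda(y)<u)&=\mathbb P\big(\Lambda_p(y)<u,\ \Lambda_p(x_q)<u_q<\Gamma(x_q)\big)\\&=\mathbb P(p\prec o)\,\mathbb P(q\prec o)-\mathbb P(q\prec p\prec o).\end{aligned}$$

The events $p\prec o$ and $q\prec o$ depend on different halves of $\Lambda_o$, so they are independent. The last line is thus $\mathbb P(p\prec q\prec o)=\mathbb P(p\prec q,\ \Lambda_q(y)<u)$. Hence $\Lambda_q=\bar\Lambda$ on $[x_q,x_p]$.

Beyond $y_0$, the profile $\Lambda_q$ dominates the path that follows it until it meets $\Lambda_p$ and then follows $\Lambda_p$. By the part just proved, $\{p\prec q\}$ and $\Lambda_q(y_0)$ are determined by $\Lambda_p$ and $W$ up to $y_0$. So on $\{p\prec q\}$, the dominated path continues from $\Lambda_q(y_0)$ as a Brownian profile. So does $\Lambda_q$, by Step 1, because $\{p\prec q\}=\{\Lambda_q(x_p)>u_p\}$. The two paths therefore coincide. This proves the claim.

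The left half is treated in the same way. On $\{p_1\prec\dots\prec p_k\}$, each profile is thus obtained from the previous one by a rule that does not involve $\alpha$. This determines the joint limit law.

**Step 3: ranges and times.** For $p\prec q$, we claim that

$$\frac1N\max_{\tau_p\le t\le\tau_q}Z_t\longrightarrow\mathfrak m:=\inf\{y\ge x_p\vee x_q:\Lambda_q(y)=\Lambda_p(y)\}$$

in probability, and similarly for minima. We include the case where $\tau_p=0$, $x_p=0$ and $\Lambda_p=0$, and treat that case first.

The lower bound is clear. For the upper bound, choose a short rational interval just beyond $\mathfrak m$ and away from the origin, of one of two kinds. Either $\Lambda_p>0$ on it, or it lies beyond the range at time $\tau_p$. This is possible by Step 1 and, when $\tau_p>0$, by the case treated first. On this interval, $\eta(\tau_p)$ agrees with a sample of $\pi$, or is zero.

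If the walker crossed the interval during $[\tau_p,\tau_q]$, the mirror image of Proposition D.2 would give $\Lambda_q>\Lambda_p$ at a point of it. Step 2 excludes this, and the claim follows.

In particular the supports of the profiles are tight, and

$$T_p^N:=\frac{\tau_p}{\chi N^{3/2}}\longrightarrow\int\Lambda_p.$$

These limits are finite and distinct. So the walls are not felt, and Theorem 3.2 follows. Taking $p=(\pm2,1)$ shows that $Z$ reaches both $N$ and $-N$ with probability tending to one. Hence $Z$ is almost surely unbounded in both directions, which is recurrence.

**Step 4: the path.** Let $X^N(t)=Z_{\lfloor\chi N^{3/2}t\rfloor}/N$. For a finite set $\mathcal Q$, consider the times $0$ and $T_p^N$, $p\in\mathcal Q$, and the oscillations of $X^N$ between consecutive times. By Steps 2 and 3, they have a joint limit law that does not depend on $\alpha$. The same holds for the linear interpolation $X^{N,\mathcal Q}$ of $X^N$ at these times.

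Fix $T$. Each step of the walk corresponds to one cell of area $1/(\chi N^{3/2})$ in the $(x,u)$ half-plane. With probability close to one, all cells used before time $T+1$ lie in a fixed large box, since they lie under $\Lambda^N_{(0,u)}$ for large $u$.

Let $\mathcal Q$ consist of many independent uniform points of this box. A time interval of length $\epsilon$ corresponds to area $\epsilon+o(1)$. So, with probability close to one, the times $T_p^N$ have small mesh in $[0,T+1]$.

For the edge-repelling walk, Theorem 2.1 and the continuity of $\mathfrak X$ now show that the oscillations up to time $T$ are small in probability. Their limit law is the same for $\alpha$. Thus, for both walks, $X^N$ is uniformly close to $X^{N,\mathcal Q}$ on $[0,T]$, and the interpolations have the same limit law. It follows that $X^N\Rightarrow\mathfrak X$. Take $N=(n/\chi)^{2/3}$ to get the stated normalization.

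**Step 5: moments.** Put $N=\lceil t^{2/3}\rceil$, and restart the system at the hitting times of $-3iN$, for $0\le i\le\sqrt N$. W.o.p. all the restarted systems are tame. Consider one that is.

By Proposition D.2, with conditional probability at least $3/4$, a specified edge is crossed $\epsilon\sqrt N$ times before the next hitting time. By Proposition C.4, for small $\epsilon'$, the probability that this happens while one of the adjacent $\epsilon'N$ edges is crossed fewer than $\epsilon\sqrt N/2$ times is at most $1/4$. So each stage lasts at least $ct$ steps with conditional probability at least $1/2$. By symmetry,

$$\mathbb P\Big(\max_{s\le t}|Z_s|\ge RN\Big)\le Ce^{-cR}+\varepsilon_N.$$

Since $|Z_t|\le t$, every power of $|Z_t|/t^{2/3}$ is uniformly integrable. This completes the proof of Theorem 3.3. ∎
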